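# Effects of multiple discrete treatments under unmeasured confounding: a sharp majority rule without completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unmeasured confounding of multiple treatments is a central concern in genetics, where the treatments are discrete and the confounder is continuous. The null treatments approach of Miao, Hu, Ogburn and Zhou identifies effects under an unrestricted outcome model when most treatments are null, but its completeness and equivalence assumptions fail in this setting. We determine what the data reveal without them. We consider $p$ discrete treatments that follow a linear factor model. The loadings, the confounder distribution, the outcome model and the set of at most $s$ active treatments are all unknown. For a fixed number of factors in general position, we find the worst-case diameter of the identified set for the potential outcome distribution, up to a factor polynomial in $p$.

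The diameter has a phase transition. Suppose that the confounder changes each treatment probability by a factor of at most $\Gamma$. The diameter vanishes exponentially fast if $s/p$ stays below $\min(1/2,\Gamma^{-1/2})$, and it does not vanish above this threshold. Above $\Gamma^{-1/2}$ it tends to its largest possible value, even when the null treatments are known. The majority rule therefore survives if and only if $\Gamma\le4$. We also show that all $p$ single-treatment effects can be estimated at the optimal rate $(\log p/n)^{1/2}$, with no outcome model, once $p$ exceeds a multiple of $\log n$.

## 1 Introduction

Observational studies of many simultaneous treatments are exposed to confounders that nobody has measured. The standard example is a genome-wide association study, in which the treatments are genotypes and the confounder is ancestry. Dependence among the treatments carries information about the confounder, but this alone does not identify their effects. Miao et al. (2023) found a further assumption that does. If more than about half of the treatments have no effect, then the potential outcome distribution is identified. The analyst need not know which treatments are null and need not model the outcome.

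Their theorem places two conditions on the treatment-confounder distribution. *Equivalence* requires it to be identified up to a relabeling of the confounder. *Completeness* requires a few treatments to register every function of the confounder. Treatments with finitely many values are never complete for a continuous confounder, and they do not determine its distribution. For genotypes and continuous ancestry, only the result of Miao et al. for linear outcome models remains available.

One might expect this to be a technicality. Many treatments nearly reveal the confounder, so the majority rule should hold in the limit. We show that this is false in general, and we find the correct rule. Let $\Gamma_j$ bound the ratio between the probabilities of treatment $j$ at two values of the confounder. Besides being a minority, the active treatments must satisfy
$$\sum_{j\ \mathrm{active}}\Gamma_j^{1/2}<p .$$

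### 1.1 Related work

Wang and Blei (2019) proposed adjusting for a confounder estimated from the treatments. D'Amour (2019) and Ogburn et al. (2019) showed that this does not give identification in general. Positive results typically restrict the outcome model (Kong et al., 2022; Tang et al., 2023) or take the confounder to be categorical or recoverable (Adams and Hansen, 2024; Saha et al., 2026). Majority rules for linear models are due to Kang et al. (2016) and Wang et al. (2017). Proximal inference (Miao et al., 2018) leaves the outcome model unrestricted but again uses completeness. Yu et al. (2025) allow some proxies to be invalid, given another that is known to be valid.

The closest precedents for our method are in econometrics. Lee and Weidner (2021) replace an inverse propensity score by a polynomial, which they estimate without bias from other units with the same propensity. In panel models, Chernozhukov et al. (2013) and Davezies et al. (2021) obtain identified sets that shrink exponentially in the number of periods, and Beyhum et al. (2026) obtain exponentially small bias. We borrow the idea of polynomial approximation from this literature. Our problem differs in two ways. The variables that can serve as replicates are unknown, and the propensity to be inverted is a product whose length is proportional to the available degree. The second feature produces the phase transition.

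For identically distributed treatments, the approximation problem is that of Lorentz's (1977) incomplete polynomials. Its threshold is classical (Saff and Varga, 1978; Kemperman and Lorentz, 1979; von Golitschek, 1980), and our lower bounds adapt growth estimates from that theory. The upper bound needs a version for products of different affine functions of several variables. We prove one by the standard device of correcting a cutoff with Hörmander's (1990) estimate.

### 1.2 Contribution

Section 2 states the problem. Section 3 treats known null treatments, which then act as auxiliary variables. Theorem 1 gives the worst-case diameter of the identified set and locates the phase transition. Section 4 contains the main result, Theorem 2. Under exactly the majority condition of Miao et al., the same bounds hold when the null treatments are unknown, and that condition cannot be relaxed. Section 5 gives an estimator with finite-sample simultaneous confidence intervals, together with a lower bound. None of these results uses completeness, equivalence or smoothness of the outcome model. All proofs are in the supplement.

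## 2 Preliminaries and challenges to identification

Let $X=(X_1,\ldots,X_p)$ be treatments with finitely many values, $Y$ an outcome and $U$ an unmeasured confounder of any type. Fix a target value $x$ and write
$$D_j=1(X_j=x_j),\qquad \pi_j=E(D_j),\qquad e_j(U)=E(D_j\mid U).$$
For a set $S$, put $D_S=\prod_{j\in S}D_j$ and $e_S=\prod_{j\in S}e_j$, and let $X_S$ denote the subvector.

**Assumption 1.**
(i) *Consistency:* $Y=Y(X)$.
(ii) *Ignorability:* $Y(x')\perp\!\!\!\perp X\mid U$ for all $x'$.
(iii) *Positivity:* $a_j\le e_j(U)\le b_j$ for given constants $0<a_j<b_j<1$.

Put $\Gamma_j=b_j/a_j$ and order the treatments so that $\Gamma=\Gamma_1\ge\cdots\ge\Gamma_p$.

**Assumption 2.**
(i) The treatments are independent given $U$.
(ii) *Factor structure:* for a given integer $1\le r\le p$, any $r$ of the variables $\lambda_j=e_j(U)-\pi_j$ linearly span all the others.

**Assumption 3.** *Null treatments:* for a given integer $1\le s<p$, there is a set $\mathcal A$ of at most $s$ treatments, with complement $\mathcal N$, such that $Y\perp\!\!\!\perp X_{\mathcal N}\mid(X_{\mathcal A},U)$.

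Assumption 2 describes a linear factor model with $q\le r$ factors, and $q$ need not be known. If any $q$ rows of the loading matrix have full rank, as Theorem 3 of Miao et al. requires of the confounded treatments, we can take $r=q$. As in their factor model, confounders of a single treatment are excluded. The assumption covers admixture models (Pritchard et al., 2000) and latent class models whose loadings are in general position. With $r=1$, it also covers identically distributed treatments under a completely arbitrary confounder.

We call a joint distribution *admissible* if it satisfies Assumptions 1–3 and reproduces the distribution of $(X,Y)$. Define
$$W=\sup\ \mathrm{TV}\big[f\{Y(x)\},\tilde f\{Y(x)\}\big]\in[0,1],$$
where TV is total variation distance and the supremum is over pairs $f,\tilde f$ that are admissible for a common observed distribution. Thus $W$ is the worst-case diameter of the identified set, and point identification means $W=0$. Let $W_0\le W$ be the same supremum over pairs that share the set $\mathcal A$. It is the diameter faced by an analyst who knows which treatments are null.

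There are three obstacles to making $W$ small. Only finitely many moments of the factors are identified. Even if their distribution were known, the integral equation for the outcome model would impose only finitely many constraints on a function of $u$. Finally, $\mathcal A$ is unknown.

## 3 Identification with known null treatments

### 3.1 A substitute for equivalence and completeness

Let $Z_j=D_j-\pi_j$.

**Proposition 1.** *Suppose that Assumption 2 holds and $p\ge2r+1$.*

*(i) There are an integer $q\le r$ and vectors $\alpha_1,\ldots,\alpha_p\in\mathbb R^q$, determined by the distribution of $X$, such that every admissible distribution has $\lambda_j=\alpha_j^{\mathrm T}V$ for some $V=V(U)$. Any $r$ of the $\alpha_j$ span $\mathbb R^q$.*

*(ii) For any set $M$ of treatments and any polynomial $P$ of degree at most $|M|-r+1$, there is a multilinear polynomial $\psi$, of no higher degree, such that $\psi(\alpha_j^{\mathrm T}v:j\in M)=P(v)$ for all $v$. Hence $E\{\psi(Z_j:j\in M)\mid U\}=P(V)$.*

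The null treatments can therefore stand in for any polynomial in the factors of sufficiently low degree. Inverse probability weighting calls for $1/e_{\mathcal A}$, which is not a polynomial. Regarding $e_j=\pi_j+\alpha_j^{\mathrm T}v$ as a function of $v$, we measure the discrepancy by
$$\mathcal E_d(S)=\inf_{\deg P\le d}\ \sup\big\{|1-e_S(v)P(v)|:\ a_j\le e_j(v)\le b_j\text{ for all }j\in S\big\}.\tag{1}$$

### 3.2 Identification

Define
$$\kappa_j=\Gamma_j^{1/2},\qquad \rho_j=\frac{\kappa_j-1}{\kappa_j+1},\qquad \Psi=\inf_{\rho_1<z\le1}\ z^p\prod_{j=1}^s\frac{1-\rho_jz}{z-\rho_j}.\tag{2}$$

**Theorem 1.** *There is a constant $C$, depending only on $\Gamma$, such that*
$$p^{-C}\,\Psi\ \le\ W_0\ \le\ p^{Cr}\,\Psi .$$
*Moreover, for $0<\epsilon<1$:*

*(i) if $\sum_{j\le s}\kappa_j\le(1-\epsilon)p$, then $\Psi\le\exp\{-\epsilon^{3/2}p/(2\Gamma^{1/2})\}$;*

*(ii) if $\sum_{j\le s}\kappa_j\ge(1+\epsilon)p$, then $W_0\ge1-2e^{-cp}$, where $c>0$ depends only on $(\epsilon,\Gamma)$.*

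Point identification thus fails for every finite $p$. When $r\log p=o(p)$, the failure is exponentially small on one side of the threshold. On the other side it is total. A binary potential outcome can equal one with probability near one under one admissible distribution, and with probability near zero under another.

The next example shows that the failure does not depend on an unknown or irregular confounder distribution.

**Example 1.** Let the treatments be binary with $e_j(U)=U$, where $U$ has a fixed, known density that is bounded away from zero on its support $[a,b]$. Let $\mathcal A$ be known, with $|\mathcal A|=s$ and $s/p\to\theta\in(0,1)$. Suppose that the observed $Y$ is a fair coin independent of $X$. Then the identified set for $E\{Y(x)\}$ is an interval whose length $L_p$ satisfies
$$\liminf_{p\to\infty}L_p\ge\Pr(U<\theta^2b).$$
The right side is positive exactly when $\theta>(a/b)^{1/2}$. When $\theta<(a/b)^{1/2}$, Theorem 1 shows that $L_p$ vanishes exponentially fast.

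### 3.3 A comparison to conventional adjustment

In Example 1, the null treatments estimate $U$ with error of order $p^{-1/2}$ for a typical unit. However, the units with $X_{\mathcal A}=x_{\mathcal A}$ are exponentially rare, and they are not typical. Consistent recovery of the confounder therefore does not settle the problem.

Weighting these units by a nonnegative function of $X_{\mathcal N}$ does not reach the threshold either. Such a weight multiplies the density of $U$ by a nonnegative combination of the functions $u^k(1-u)^{p-k}$ with $k\ge s$. Each of these has logarithmic derivative at least $s-pu$ for $u<s/p$, so the combination cannot stay near one on $[a,b]$ if $\theta>a$. Between $\theta=a$ and $\theta=(a/b)^{1/2}$, the weights must take both signs.

## 4 Identification under the null treatments assumption

### 4.1 Identification

We now let the active set be unknown.

**Theorem 2.** *(i) If $s\le(p-r)/2$, then, with $C$ depending only on $\Gamma$,*
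$$p^{-C}\,\Psi\ \le\ W\ \le\ p^{Cr}\,\Psi .$$
*(ii) If $s>(p-r)/2$, then $W\ge(24p)^{-1}\sum_{j=1}^p(1-1/\Gamma_j)$.*

With $r=q$, the condition in (i) is that of Miao et al. for $p$ confounded treatments. Right up to this boundary, not knowing the null treatments costs at most a factor $p^{Cr}$. One further active treatment can raise the diameter from exponentially small to a constant.

**Corollary 1.** *Let all $\Gamma_j$ equal a fixed $\Gamma$ and write $\rho=\rho_1$. Let $p\to\infty$ with $s/p\to\theta$ and $r\log p=o(p)$.*

*(i) If $\theta<\min(1/2,\Gamma^{-1/2})$, then*
$$-\frac1p\log W\ \to\ \sup_{\rho<z\le1}\Big\{\theta\log\frac{z-\rho}{1-\rho z}-\log z\Big\}>0 .$$

*(ii) If $\theta>1/2$, then $\liminf W>0$.*

*(iii) If $\theta>\Gamma^{-1/2}$, then $W\to1$.*

For instance, if treatment probabilities range from $0.1$ to $0.9$, the tolerable fraction of active treatments is one third. If they range from $0.2$ to $0.8$, it is one half.

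**Example 2.** Let $X_j$ be a genotype, binomial with two trials, whose allele frequency follows a linear factor model. Assigning the two alleles of each heterozygote in random order produces $2p$ conditionally independent binary treatments. These satisfy our assumptions with $(s,r)$ replaced by $(2s,2r-1)$, so the majority condition is again $s\le(p-r)/2$. Each $\Gamma_j$ is the ratio of the largest to the smallest frequency of the target allele across ancestries.

### 4.2 Comparing two admissible distributions

Two admissible distributions may share only $r$ null treatments, and these generate polynomials of degree one only. The usual argument, which works with the shared null treatments alone, therefore gives no small bound. We use the shared treatments only to carry information between the two distributions. If the second distribution declares treatment $j$ null, we show that under the first, its effect averages to zero against polynomial weights of degree nearly $p-s$. The treatments on which the two distributions disagree can then be removed from the intervention one at a time.

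**Proposition 2.** *Let $d=p-s-2r+1\ge1$, and consider two admissible distributions that share at least $r$ null treatments.*

*(i) Their distributions of $Y(x)$ differ in total variation by at most $(2s+2)\max_{|S|\le s}\mathcal E_d(S)$.*

*(ii) For each $j$, their distributions of $Y(x_j,X_{-j})$ differ in total variation by at most $4\rho_j^{\,d+1}$.*

Part (ii) concerns setting one treatment while the others keep their natural values. For such effects the plain majority rule suffices, whatever the value of $\Gamma$. With $p=30$, $s=14$, $r=2$ and $\Gamma=4$, the bound is below $10^{-6}$.

## 5 Estimation

Miao et al. estimate effects under linear outcome models and leave nonparametric inference open. We consider the quantities reported in an association study,
$$\mu_j=E\,g\{Y(x_j,X_{-j})\}\qquad(j=1,\ldots,p),$$
where $g$ takes values in $[0,1]$. We observe $n$ independent copies of $(X,Y)$ and strengthen the rank and majority conditions to quantitative ones.

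**Assumption 4.** For known positive constants $(q,a,\epsilon,\sigma)$:
(i) $e_j(U)=\pi_j+\alpha_j^{\mathrm T}V\ge a$, where $V\in\mathbb R^q$ has mean zero and identity covariance;
(ii) $s\le(1/2-\epsilon)p$;
(iii) the smallest eigenvalue of $\sum_{j\in I}\alpha_j\alpha_j^{\mathrm T}$ is at least $\sigma p$ whenever $|I|\ge\epsilon p$.

The estimator rests on the geometric series
$$\mu_j=\sum_{k\ge0}M_{jk},\qquad M_{jk}=E\big[g(Y)D_j\{1-e_j(U)\}^k\big].\tag{3}$$

> **The polynomial weighting algorithm**
>
> *Poly-1.* Estimate the means and covariances of the $D_j$ from half of the sample. Use them to build nearly unbiased predictors of $e_j(U)$ from small blocks of other treatments.
>
> *Poly-2.* On the other half, estimate $M_{jk}$ by replacing its $k$ copies of $e_j(U)$ with predictors from $k$ disjoint blocks. Do this for every choice of blocks.
>
> *Poly-3.* For each $k$, keep a value on which all choices of blocks within some majority of the treatments agree. Sum these values over $k$, up to a fixed multiple of $p$.

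Section S.6 specifies the blocks and the tolerances.

**Theorem 3.** *Suppose that Assumptions 1, 2(i), 3 and 4 hold. There are constants $C,c>0$, depending only on $(q,a,\epsilon,\sigma)$, with the following properties.*

*(i) Given $0<\gamma\le1/2$, the estimator satisfies, with probability at least $1-\gamma$,*
$$\max_j|\hat\mu_j-\mu_j|\le C\{\log(p/\gamma)/n\}^{1/2}+Ce^{-cp}.$$

*(ii) Let $q=1$, $a=a_j=1/4$, $b_j=3/4$ and $\sigma\le\epsilon/48$, and let $Y$ be binary with $g(y)=y$. For every estimator, there is a distribution satisfying the assumptions under which, with probability at least $c$,*
$$\max_j|\hat\mu_j-\mu_j|\ge c\min\{1,(\log p/n)^{1/2}\}+c\,8^{-p}.$$

A number of treatments of order $\log n$ is thus necessary and sufficient for the rate $(\log p/n)^{1/2}$, which is the rate available in a randomized experiment. Part (i) gives simultaneous confidence intervals that are valid uniformly over the model. It does not require the active effects to be bounded away from zero.

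## 6 Discussion

For discrete treatments in a linear factor model, completeness and equivalence can be dropped at an exponentially small price, provided that two counts are satisfied. The majority condition pays for not knowing the null treatments. The condition $\sum_{j\le s}\Gamma_j^{1/2}<p$ pays for discreteness, and it applies even when they are known. The second condition also has a sensitivity interpretation. When a fraction $\theta<1/2$ of many treatments is active, the ambiguity about their joint effect vanishes for every confounder whose risk ratios on the treatments stay below $\theta^{-2}$.

The results have limits. Theorems 1 and 2 concern the population. Estimating the joint effect of a number of treatments proportional to $p$ would need an exponentially large sample even without confounding, which is why Theorem 3 concerns single treatments. The estimator searches over subsets, and its constants are conservative, so it establishes the attainable rate without being a practical procedure. We have not determined the limit of $W$ at the critical fraction $\Gamma^{-1/2}$. The threshold for nonlinear factor models, such as the logistic one, also remains open.

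---

# Supplement: proofs of propositions and theorems

In the constructions below, the treatments are binary and independent given $U$. Potential outcomes are generated from $U$ and independent noise according to the stated outcome model, so consistency and ignorability hold.

## S.1 Proof of Proposition 1

Part (i) is a version of the argument of Anderson and Rubin (1956). Let $c$ be a vector supported on a set $S$ with $|S|\le r+1$. For $k\notin S$, conditional independence gives
$$E\{(c^{\mathrm T}Z)Z_k\}=E\{(c^{\mathrm T}\lambda)\lambda_k\}.$$
There are at least $r$ such $k$, so the corresponding $\lambda_k$ span $c^{\mathrm T}\lambda$. Hence $c^{\mathrm T}\lambda=0$ almost surely if and only if all these observed covariances vanish. The linear relations among any $r+1$ of the $\lambda_j$ are therefore identified.

Let $V$ be the lexicographically first maximal linearly independent subfamily of $\lambda_1,\ldots,\lambda_r$. Its indices and the coefficients in $\lambda_j=\alpha_j^{\mathrm T}V$ are identified. Any $r$ of the $\alpha_j$ span $\mathbb R^q$ by Assumption 2(ii).

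For (ii), we show by induction that a monomial of degree $k\le|M|-r+1$ is a linear combination of products $\prod_{j\in S}\alpha_j^{\mathrm T}v$ with $S\subset M$ and $|S|=k$. This is clear for $k=0$. If $k\le|M|-r$, then $|M\setminus S|\ge r$, so each coordinate of $v$ is a linear combination of the $\alpha_j^{\mathrm T}v$ with $j\in M\setminus S$. Multiplying by that coordinate gives the case $k+1$. ∎

## S.2 Proof of Proposition 2

Mark the objects of the second distribution with a tilde. Put $\mathcal A_0=\mathcal A\cap\tilde{\mathcal A}$, and fix $I\subset\mathcal N\cap\tilde{\mathcal N}$ with $|I|=r$. Since $d\ge1$, we have $p\ge2r+1$, so Proposition 1 applies.

Assumptions 2(i) and 3 give $X_S\perp\!\!\!\perp(Y,X_{S^c})\mid U$ for $S\subset\mathcal N$. Hence, for any bounded function $\phi$ of $(Y,X_{S^c},U)$,
$$E\Big(\phi\prod_{i\in S}Z_i\Big)=E\Big(\phi\prod_{i\in S}\lambda_i\Big).\tag{S.1}$$
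The same identity holds under $\tilde E$ for $S\subset\tilde{\mathcal N}$.

*Step 1.* Let $j\in\mathcal A\setminus\mathcal A_0$, let $\phi$ be a bounded function of $(Y,X_{\mathcal A\setminus j})$, and let $\deg P\le d$. We claim that
$$E\{\phi\,(Z_j-\lambda_j)P(V)\}=0.\tag{S.2}$$
Write $\alpha_j=\sum_{i\in I}c_i\alpha_i$. Since $|\mathcal N\setminus I|-r+1\ge d$, Proposition 1 represents $P$ by a multilinear $\psi$ on $\mathcal N\setminus I$. Consider the observed variable
$$\phi\cdot\psi(Z_i:i\in\mathcal N\setminus I)\cdot\Big(Z_j-\sum_{i\in I}c_iZ_i\Big).$$
It is multilinear in the $Z_i$ with $i\in\mathcal N$, so by (S.1) its mean under the first distribution is the left side of (S.2). Under the second distribution, the treatments in $I\cup\{j\}$ are null and appear only in the last factor. By (S.1), that factor may be replaced with $\tilde\lambda_j-\sum_{i\in I}c_i\tilde\lambda_i=0$. The two means agree, which proves (S.2).

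*Step 2.* Let $\phi$ be a bounded function of $(Y,X_{\mathcal A_0})$, and let $\deg P\le d$. We claim that
$$E\{\phi P(V)\}=\tilde E\{\phi P(\tilde V)\}.\tag{S.3}$$
By Proposition 1, it suffices to take $P(v)=\prod_{i\in S}\alpha_i^{\mathrm T}v$ with $S\subset\tilde{\mathcal N}$ and $|S|\le d$. By (S.1), the right side of (S.3) is the observed moment $E(\phi\prod_{i\in S}Z_i)$. Under the first distribution, replace $Z_i$ by $\lambda_i$ for all $i\in S\cap\mathcal N$, using (S.1). The remaining indices lie in $\mathcal A\setminus\mathcal A_0$, and (S.2) replaces them one at a time. This proves (S.3).

*Step 3.* Let $G$ be the indicator that $Y$ lies in a given set. Put $m_S(U)=E(G\mid X_S=x_S,U)\in[0,1]$ and $\mu_S=E\{m_S(U)\}$, so that $E(GD_S\mid U)=m_Se_S$. By Assumptions 1 and 3, $\mu_{\mathcal A}$ is the probability that $Y(x)$ lies in the set.

For $S\subset\mathcal A$ and $j\in S\setminus\mathcal A_0$, apply (S.2) with $\phi=GD_{S\setminus j}$. Since $Z_j-\lambda_j=D_j-e_j$, this gives $E\{(m_S-m_{S\setminus j})e_SP(V)\}=0$. Therefore
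$$\mu_S-\mu_{S\setminus j}=E\big[(m_S-m_{S\setminus j})\{1-e_SP(V)\}\big]$$
for every $P$ of degree at most $d$. It follows that $|\mu_S-\mu_{S\setminus j}|\le\mathcal E_d(S)$.

At most $s$ such steps lead from $\mu_{\mathcal A}$ to $\mu_{\mathcal A_0}$. By symmetry, at most $s$ steps lead from $\tilde\mu_{\tilde{\mathcal A}}$ to $\tilde\mu_{\mathcal A_0}$. For $S\subset\mathcal A_0$, (S.3) with $\phi=GD_S$ gives $|\mu_S-\tilde\mu_S|\le2\mathcal E_d(S)$. Adding these bounds proves (i).

*Step 4.* By Assumptions 1 and 2(i), $\mu_{\{j\}}$ is the probability that $Y(x_j,X_{-j})$ lies in the set. It equals the observed quantity $\mu_\emptyset$ if $j$ is null. Step 3 therefore gives $|\mu_{\{j\}}-\tilde\mu_{\{j\}}|\le2\mathcal E_d(\{j\})$, whether $j$ is active under both distributions, one or neither. Put
$$y_j=\frac{a_j+b_j-2e_j}{b_j-a_j},\qquad t_j=\frac{\Gamma_j+1}{\Gamma_j-1}=\frac{\rho_j+\rho_j^{-1}}2.\tag{S.4}$$
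Then $e_j\in[a_j,b_j]$ corresponds to $y_j\in[-1,1]$, and $e_j=0$ corresponds to $y_j=t_j$. With $T_{d+1}$ the Chebyshev polynomial, $T_{d+1}(y_j)/T_{d+1}(t_j)$ has the form $1-e_jP$ with $\deg P\le d$. Hence $\mathcal E_d(\{j\})\le1/T_{d+1}(t_j)\le2\rho_j^{d+1}$. ∎

## S.3 Two lemmas on polynomials

Let $\beta_j(\zeta)=(\zeta-\rho_j)/(1-\rho_j\zeta)$. For real $z\in[\rho_j,1]$, $\beta_j(z)$ is increasing in $z$ and nonincreasing in $\rho_j$. For complex $\zeta$ with $\rho_j\le|\zeta|\le1$, we have $\beta_j(|\zeta|)\le|\beta_j(\zeta)|\le1$. Direct calculation gives, for $\rho_j<e^{-\tau}\le1$,
$$-\frac{d}{d\tau}\log\beta_j(e^{-\tau})=\frac{\kappa_j}{1-(\Gamma_j-1)\sinh^2(\tau/2)}\ge\kappa_j.\tag{S.5}$$
Consequently, on $(\rho_j,1]$,
$$z^{\kappa_j}/\beta_j(z)\text{ is nonincreasing in }z,\qquad\beta_j(z)\le z^{\kappa_j}\le z.\tag{S.6}$$

For $y\in\mathbb C$, let $\zeta(y)$ be a solution of $(\zeta+\zeta^{-1})/2=y$ with $|\zeta|\le1$. Write $\|\cdot\|$ for the supremum norm on $[-1,1]$. The first lemma is the classical Bernstein–Walsh inequality with prescribed zeros.

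**Lemma S.1.** *Let $Q$ be a polynomial of degree at most $p$ that vanishes at real points $u_1,\ldots,u_m>1$, counted with multiplicity. For $y\ge1$ and $z=\zeta(y)$,*
$$|Q(y)|\le\|Q\|\,z^{-p}\prod_{i=1}^m\Big|\frac{z-\zeta(u_i)}{1-\zeta(u_i)z}\Big|.$$

*Proof.* The function $\zeta^pQ\{(\zeta+\zeta^{-1})/2\}$ is a polynomial in $\zeta$. It is bounded by $\|Q\|$ on the unit circle and vanishes at the points $\zeta(u_i)$. Divide it by the Blaschke product with these zeros and apply the maximum principle. ∎

**Lemma S.2.** *For every set $S$, every integer $0\le d\le p$ and every $z\in(\rho_1,1]$,*
$$\mathcal E_d(S)\le p^{Cr}M,\qquad M=\frac{z^{d+|S|}}{\prod_{j\in S}\beta_j(z)},$$
*where $C$ depends only on $\Gamma$.*

The proof uses the following case of Theorem 4.4.2 of Hörmander (1990). Let $\varphi$ be plurisubharmonic on $\mathbb C^k$, and let $\omega$ be a $(0,1)$-form with $\bar\partial\omega=0$ and $\int|\omega|^2e^{-2\varphi}<\infty$. Then $\bar\partial h=\omega$ has a solution with
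$$\int|h|^2e^{-2\varphi}(1+|w|^2)^{-2}\le\int|\omega|^2e^{-2\varphi},\tag{S.7}$$
where the integrals are over $w\in\mathbb C^k$ with respect to Lebesgue measure.

*Proof.* Put $\tau=-\log z$ and $\ell=d-2-\sum_{j\in S}(\kappa_j-1)$, so that $\ell\le p$. By (S.6), $M\ge\rho_1^2$ if $\ell<0$, and $M\ge z^d\ge e^{-2}$ if $\tau<2/p$. Since $\mathcal E_d(S)\le1$ and $p\ge2$, we may assume that $\ell\ge0$ and $\tau\ge2/p$.

*Coordinates.* The linear parts of the affine functions $y_j$, $j\in S$, defined in (S.4), span a space of dimension $k\le r$. If $k=0$, then $e_S$ is constant and $\mathcal E_d(S)=0$. Otherwise, choose $k$ of the $y_j$ whose linear parts have the largest absolute determinant in a fixed basis of this space, and call them $w=(w_1,\ldots,w_k)$. By Cramer's rule, every $y_j$ is an affine function of $w$ with slopes in $[-1,1]$.

We now let $w$ range over $\mathbb C^k$. Each $y_j$ is Lipschitz with constant $k^{1/2}\le p$. Write $\zeta_j=\zeta\{y_j(w)\}$. Up to a positive constant, which can be absorbed into $P$, the product $e_S$ equals
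$$F=\prod_{j\in S}(1+\rho_j^2-2\rho_jy_j)=\prod_{j\in S}(1-\rho_j\zeta_j)(1-\rho_j/\zeta_j).$$

*The weight.* Define
$$\varphi_j(y)=\frac1\pi\int_0^\pi\log|2y-2\cos t|\Big(\kappa_j-\frac{1-\rho_j^2}{1-2\rho_j\cos t+\rho_j^2}\Big)dt .$$
The Poisson kernel in the parentheses has maximum $(1+\rho_j)/(1-\rho_j)=\kappa_j$. This is the source of the square root in the threshold. Thus $\varphi_j$ is the logarithmic potential of a nonnegative measure of mass $\kappa_j-1$, and it is subharmonic. With $\zeta=\zeta(y)$, we have $2y-2\cos t=\zeta^{-1}(1-\zeta e^{it})(1-\zeta e^{-it})$, and Poisson's formula gives
$$\varphi_j(y)=-(\kappa_j-1)\log|\zeta|-2\log|1-\rho_j\zeta|.$$
The Green function $-\log|\zeta(y)|$ is also subharmonic. Hence
$$\Lambda=\max_{j\in S}(-\log|\zeta_j|),\qquad \varphi=\ell\Lambda+\sum_{j\in S}\varphi_j(y_j)$$
are continuous and plurisubharmonic on $\mathbb C^k$. They satisfy
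$$\varphi(w)\le(d-2)\log(1+|w|)+O(1),\qquad |F|e^{\varphi}=e^{\ell\Lambda}\prod_{j\in S}\frac{|\beta_j(\zeta_j)|}{|\zeta_j|^{\kappa_j}}.\tag{S.8}$$

*The cutoff.* We have $\cosh\Lambda=\max_{j\in S}(|y_j-1|+|y_j+1|)/2$, which is $p$-Lipschitz. Also $\cosh\tau-\cosh(\tau-1/p)\ge p^{-2}$. The sets $\{\Lambda\le\tau-1/p\}$ and $\{\Lambda\ge\tau\}$ are therefore at distance at least $p^{-3}$.

On $\{\Lambda<\tau\}$, each $|w_i|\le\cosh\tau\le1/\rho_1$, so this set is bounded and has volume at most $(\pi/\rho_1^2)^k$. On the same set $|\zeta_j|>z>\rho_j$, so $F\ne0$. Choose a smooth function $\chi$ that equals one on $\{\Lambda\le\tau-1/p\}$, has compact support in $\{\Lambda<\tau\}$, and satisfies $|\nabla\chi|\le3p^3$.

The form $\omega=\bar\partial(\chi/F)=F^{-1}\bar\partial\chi$ is $\bar\partial$-closed. On its support, $\tau-1/p\le\Lambda\le\tau$. There, (S.6) and (S.8) give
$$\frac{e^{-\varphi}}{|F|}\le e\,z^{\ell}\prod_{j\in S}\frac{z^{\kappa_j}}{\beta_j(z)}=e\,z^{-2}M\le e\rho_1^{-2}M .$$
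The right side of (S.7) is thus at most $p^{Cr}M^2$. Let $h$ be the corresponding solution.

*The polynomial.* The function $P=\chi/F-h$ satisfies $\bar\partial P=0$, so it is entire. It equals $-h$ outside a compact set. Hence $\int|P|^2(1+|w|)^{-2d}<\infty$ by (S.7) and (S.8). The sub-mean value inequality on unit balls gives $|P(w)|=O\{(1+|w|)^d\}$. By Liouville's theorem, $P$ is a polynomial of degree at most $d$.

*The error.* Let $w_0$ be a real point at which all $y_j\in[-1,1]$, so that $\Lambda(w_0)=0$. On the ball of radius $p^{-3}/2$ about $w_0$, we have $\cosh\Lambda\le1+p^{-2}/2$, and hence $\Lambda\le1/p$. On this ball, therefore, $\chi=1$ and $1-FP=Fh$. By (S.8),
$$|F|e^\varphi\le\exp\Big\{\Big(\ell+\sum_{j\in S}\kappa_j\Big)\Big/p\Big\}\le e^2$$
there. In addition $|w|\le k^{1/2}+1$ on the ball, and its volume is at least $p^{-9r}$. The sub-mean value inequality for $|1-FP|^2$, together with (S.7), now gives $|1-F(w_0)P(w_0)|\le p^{Cr}M$.

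Taking real parts of the coefficients of $P$ does not increase this error. Since $w$ is an affine function of $v$, the result is a polynomial of degree at most $d$ in $v$. ∎

## S.4 Proof of Theorem 1 and details for Example 1

*Upper bound.* We bound the distance between any two admissible distributions that share at least $r$ null treatments, or that have the same active set. If $p-s<2r$, then $\Psi\ge\rho_1^{p-s}\ge\rho_1^{2r}$ by (S.6), and the bound is trivial.

Otherwise $d=p-s-2r+1\ge1$, and Proposition 2 applies in both cases. The ratio $z/\beta_j(z)$ is at least one and is nondecreasing in $\rho_j$. For $|S|\le s$, Lemma S.2 therefore gives
$$\mathcal E_d(S)\le p^{Cr}z^d\prod_{j\le s}\frac z{\beta_j(z)}\le p^{Cr}\rho_1^{-2r}\frac{z^p}{\prod_{j\le s}\beta_j(z)}.$$
Take the infimum over $z$, apply Proposition 2(i), and enlarge $C$.

*Reduction of the lower bounds to approximation.* For $u\in[-1,1]$ and all $j$, let $e_j(u)=\{a_j+b_j-(b_j-a_j)u\}/2$. Assumption 2 then holds for every $r$, whatever the distribution of $U$. Let $\mathcal A=\{1,\ldots,s\}$ and
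$$\Delta=\min_{\deg P\le p-s}\|1-e_{\mathcal A}P\|\in(0,1].$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ such that $|\nu|$ is a probability measure, $\int d\nu=\Delta$, and $\int e_{\mathcal A}P\,d\nu=0$ whenever $\deg P\le p-s$. Let $U$ have distribution $|\nu|$, put $h=d\nu/d|\nu|$, and consider the two outcome models
$$\Pr(Y=1\mid X,U)=\{1\pm h(U)D_{\mathcal A}\}/2.\tag{S.9}$$
Every probability $f(x'_{\mathcal N}\mid u)$ is a polynomial of degree at most $p-s$. The two models therefore give the same distribution of $(X,Y)$. Their values of $E\{Y(x)\}$ differ by $\Delta$, so $W_0\ge\Delta$.

*Lower bound.* Let $R=1-e_{\mathcal A}P$ attain $\Delta$. The polynomial $R-1$ vanishes at $t_1\le\cdots\le t_s$. By Rolle's theorem, $R'$ has zeros $u_j\in[t_j,t_{j+1}]$ for $j<s$, counted with multiplicity. Markov's inequality gives $\|R'\|\le p^2\Delta$.

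For $y\in[1,t_1]$ and $z=\zeta(y)$, we have $\rho_{j+1}\le\zeta(u_j)\le\rho_1\le z$. Lemma S.1 therefore gives
$$|R'(y)|\le p^2\Delta\,z^{-p}\prod_{j=2}^s\beta_j(z).$$
Put $z'=\max(z,\rho_1^{1-1/p})$. Then $z^{-p}\le (z')^{-p}/\rho_1$ and $\beta_j(z)\le\beta_j(z')$, while $\beta_1(z')\ge z'-\rho_1\ge\rho_1\log(1/\rho_1)/p$. Hence $|R'(y)|\le Cp^3\Delta/\Psi$, and
$$1-\Delta\le R(t_1)-R(1)\le(t_1-1)\,Cp^3\Delta/\Psi .$$
Since $\Psi\le1$ and $t_1$ depends only on $\Gamma$, we obtain $\Delta\ge p^{-C}\Psi$ after enlarging $C$.

*Part (i).* Choose $\tau>0$ with $\Gamma\sinh^2(\tau/2)=\epsilon/2$. Then $e^{-\tau}>\rho_1$ and $\tau\ge(\epsilon/\Gamma)^{1/2}$. By (S.5),
$$\log\Psi\le-p\tau+\frac{\tau\sum_{j\le s}\kappa_j}{1-\epsilon/2}\le-\frac{\epsilon p\tau}2 .$$

*Part (ii).* On the shorter interval $[-1,1-\eta]$, the ratio of the largest to the smallest value of $e_j$ is $\Gamma_j'\ge\Gamma_j/(1+\eta\Gamma/2)$. Choose $\eta\in(0,1)$, depending only on $(\epsilon,\Gamma)$, so that $\sum_{j\le s}(\Gamma_j')^{1/2}\ge(1+\epsilon/2)p$.

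Rescale this interval to $[-1,1]$. The point $u=1$ becomes a point $y_0>1$ that lies to the left of all zeros of $e_{\mathcal A}$, and $z_0=\zeta(y_0)<1$ depends only on $\eta$. The polynomial $Q=1-R$ is bounded by two on the interval. Applying Lemma S.1 and (S.6), with $\Gamma_j'$ in place of $\Gamma_j$, bounds its value at $u=1$:
$$|Q(1)|\le2\,z_0^{\sum_{j\le s}(\Gamma_j')^{1/2}-p}\le2z_0^{\epsilon p/2}.\tag{S.10}$$
Thus $\Delta\ge|R(1)|\ge1-2z_0^{\epsilon p/2}$. ∎

*Details for Example 1.* Write $h(u)=2\Pr(Y=1\mid x_{\mathcal A},u)-1$. The only constraints on $h$ are $|h|\le1$ and $E\{h(U)U^sP(U)\}=0$ for $\deg P\le p-s$. By duality,
$$L_p=\max_hE\{h(U)\}=\min_{\deg P\le p-s}E|1-U^sP(U)|.$$
The optimal $Q(u)=u^sP(u)$ has $E|Q(U)|\le2$. By Markov's inequality, $|Q|$ exceeds half of its maximum on an interval of length of order $p^{-2}$, so $\max_{[a,b]}|Q|=O(p^2)$.

For $a\le u<\theta^2b$, choose $c\in(u,\theta^2b)$. The argument for (S.10), applied to the interval $[c,b]$, gives $|Q(u)|=O(p^2)\,z_0^{s(b/c)^{1/2}-p}$ for a fixed $z_0<1$. This tends to zero because $\theta(b/c)^{1/2}>1$. Fatou's lemma completes the proof. ∎

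## S.5 Proof of Theorem 2 and Corollary 1

(i) Any two admissible distributions share at least $p-2s\ge r$ null treatments, so the upper bound of Section S.4 applies. The lower bound follows from $W\ge W_0$.

(ii) Put $m=p-r+1\le2s$, and split $\{1,\ldots,m\}$ into sets $\mathcal A$ and $\tilde{\mathcal A}$ of size at most $s$. Let $U$ be uniform on $[0,1]$. Set $e_j(u)=a_j+(b_j-a_j)u$ for $j\le m$ and $e_j(u)=a_j$ otherwise. Any $r$ treatments include one with $j\le m$, so Assumption 2 holds.

Define $\xi_j=u(1-u)\,\partial\log f(x_j'\mid u)/\partial u$. We have $|\xi_j|\le1$, because $e_j(u)\ge(b_j-a_j)u$ and $1-e_j(u)\ge(b_j-a_j)(1-u)$ for $j\le m$. Consider the two models
$$\Pr(Y=1\mid x',u)=\frac12+\frac{1-2u+\sum_{j\in\mathcal A}\xi_j}{4m},\qquad \widetilde{\Pr}(Y=1\mid x',u)=\frac12-\frac{\sum_{j\in\tilde{\mathcal A}}\xi_j}{4m}.$$
Both take values in $[0,1]$. Their difference, multiplied by $f(x'\mid u)$, is the derivative of $u(1-u)f(x'\mid u)/(4m)$, which integrates to zero. The observed distributions therefore coincide. The two values of $E\{Y(x)\}$ differ by
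$$\frac1{4m}\sum_{j\le m}\int_0^1u(1-u)\frac{b_j-a_j}{e_j(u)}\,du\ \ge\ \frac1{24m}\sum_{j\le m}\Big(1-\frac1{\Gamma_j}\Big)\ \ge\ \frac1{24p}\sum_{j\le p}\Big(1-\frac1{\Gamma_j}\Big).$$
The last step uses the ordering of the $\Gamma_j$. ∎

For Corollary 1(i), let $J(\theta)$ denote the supremum in the statement, so that $-p^{-1}\log\Psi=J(s/p)$. The function $J$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. It is positive for $\theta<\Gamma^{-1/2}$ by the calculation for Theorem 1(i). Theorem 2(i) now gives the limit. Parts (ii) and (iii) follow from Theorem 2(ii) and Theorem 1(ii), respectively. ∎

## S.6 Proof of Theorem 3

*Part (i).* Let $\eta=C_1\{\log(p/\gamma)/n\}^{1/2}$. We may assume that $\eta$ is below a small constant and $p$ is above a large constant, since otherwise $\hat\mu_j=1/2$ satisfies the bound. Let $\Sigma$ be the covariance matrix of $(D_1,\ldots,D_p)$. By Hoeffding's inequality, for large $C_1$, all entries of the first-half estimates $\hat\pi$ and $\hat\Sigma$ are within $\eta$ of the truth with probability at least $1-\gamma/2$. We condition on a first half for which this holds.

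*Predictors.* For a set $J$ of $q$ treatments, let $\alpha_J$ be the matrix with rows $\alpha_i^{\mathrm T}$, $i\in J$. By Assumption 4(iii) and the Cauchy–Binet formula, every set of at least $\epsilon p$ treatments contains such a $J$ with $\det(\alpha_J)^2\ge\sigma^q$. Since $|\alpha_i|^2=\mathrm{var}\{e_i(U)\}\le1$, the squared smallest singular value of this $\alpha_J$ is at least $c_0=\sigma^qq^{1-q}$.

Fix $j$. Call a $q$-set $J$ that excludes $j$ *usable* if there is a $q$-set $J'$, disjoint from $J\cup\{j\}$, for which the submatrix $\hat\Sigma_{J'J}$ has smallest singular value at least $c_0/2$. Because $\Sigma_{J'J}=\alpha_{J'}\alpha_J^{\mathrm T}$, every set of at least $\epsilon p$ treatments other than $j$ contains a usable set.

For usable $J$, fix one such $J'$ and put
$$\hat e_J=\hat\pi_j+\sum_{i\in J}\hat c_i(D_i-\hat\pi_i),\qquad \hat c=\hat\Sigma_{J'J}^{-1}\hat\Sigma_{J'j}.$$
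The matrix $\Sigma_{J'J}$ has smallest singular value at least $c_0/4$. The population coefficient $c=\Sigma_{J'J}^{-1}\Sigma_{J'j}$ satisfies $\alpha_J^{\mathrm T}c=\alpha_j$ and $|\hat c-c|\le C\eta$. Therefore
$$|\hat e_J|\le C,\qquad|E(\hat e_J\mid U)-e_j(U)|\le C\eta .$$

*Moments.* A *design of depth $k$* is a $k\times L$ array $(J_{il})$ of disjoint usable sets. Its statistic is
$$T=g(Y)D_j\prod_{i=1}^k\Big(1-\frac1L\sum_{l=1}^L\hat e_{J_{il}}\Big).$$
Suppose that the design lies in $\mathcal N$. Given $U$, the $k$ factors are independent of each other and of $g(Y)D_j$. Each has conditional mean within $C\eta$ of $1-e_j(U)\in[0,1-a]$ and conditional variance at most $C/L$. Fix a constant $L$ large enough that each conditional second moment is at most $\vartheta^2$, where $\vartheta=1-a/2$. Then
$$E(T^2)\le\vartheta^{2k},\qquad|E(T)-M_{jk}|\le Ck\vartheta^k\eta .$$

Put $v_k=C_2(k+1)\log(p/\gamma)$. Truncate $T$ at $\pm\vartheta^k(n/v_k)^{1/2}$ and average it over the second half of the sample. The truncation bias is at most $\vartheta^k(v_k/n)^{1/2}$. By Bernstein's inequality, the average is within $C\vartheta^k(v_k/n)^{1/2}$ of $E(T)$ with probability at least $1-2e^{-v_k}$.

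There are at most $p^{1+qLk}$ pairs of an index $j$ and a design of depth $k$. For large $C_2$, a union bound shows that the following holds with probability at least $1-\gamma/2$. For all $j$ and $k$, every design in $\mathcal N$ gives an average within $\delta_k=C_3(k+1)\vartheta^k\eta$ of $M_{jk}$.

*Majority.* Let $K=\lfloor(\epsilon p-1)/(qL)\rfloor$. For $k\le K$, choose a number $\hat M_{jk}$ and a set $\hat{\mathcal N}$ of at least $(1/2+\epsilon)p$ treatments such that every design of depth $k$ in $\hat{\mathcal N}$ gives an average within $\delta_k$ of $\hat M_{jk}$. If no such pair exists, put $\hat M_{jk}=0$. On the event above, $(M_{jk},\mathcal N)$ is one such pair.

For any such pair, $|\mathcal N\cap\hat{\mathcal N}|\ge2\epsilon p$. Removing $j$ and then extracting usable sets one after another produces a design of depth $k$ in this intersection. Hence $|\hat M_{jk}-M_{jk}|\le2\delta_k$. With $\hat\mu_j=\sum_{k\le K}\hat M_{jk}$, the series (3) gives
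$$|\hat\mu_j-\mu_j|\le2\sum_{k\ge0}\delta_k+(1-a)^{K+1}\le C\eta+Ce^{-cp}.$$

*Part (ii).* Let $e_j(U)=U$, with $U$ uniform on $[1/4,3/4]$. Its variance is $1/48$, so Assumption 4(iii) holds.

First consider the $p$ models $\Pr(Y=1\mid X,U)=1/2+tD_j$, together with the model in which $t=0$. Their vectors $(\mu_1,\ldots,\mu_p)$ are at least $t/2$ apart in the supremum norm. For $n$ observations, the Kullback–Leibler divergence of each from the last model is at most $4nt^2$. Fano's inequality, with $t=c\min\{1,(\log p/n)^{1/2}\}$, gives the first term of the bound.

Next use (S.9) with $\mathcal A=\{1\}$ and $h(u)=\mathcal L_p(4u-2)/(4u)$, where $\mathcal L_p$ is the Legendre polynomial of degree $p$. Then $|h|\le1$, and by orthogonality the two observed distributions coincide. By Rodrigues' formula, the two values of $\mu_1$ differ by
$$|E\{h(U)\}|=\frac1{2^{p+1}}\int_{-1}^1\frac{(1-y^2)^p}{(y+2)^{p+1}}\,dy\ \ge\ \frac{8^{-p}}6 .$$
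Under one of these two models, any estimator errs by at least half of this amount with probability at least $1/2$. The larger of the two lower bounds is at least half their sum, which proves (ii). ∎
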